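# One segment can collapse the depth of a polytope

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How many layers can a single subtraction save in a neural network? A network that starts from linear functions and uses only sums and maxima of two terms computes the support function of a polytope. Its gates correspond to Minkowski sums and convex hulls, and the number of layers it needs is the depth studied by Valerdi [9, 10].

**Definition 1.** *Let $\Delta(0)$ be the class of single points. For $m\ge1$, let $\Delta(m)$ consist of the finite Minkowski sums $\sum_i \mathrm{conv}\{P_i,Q_i\}$ with $P_i,Q_i\in\Delta(m-1)$. The depth $d(P)$ is the least $m$ with $P\in\Delta(m)$.*

The class $\Delta(1)$ consists of the zonotopes, and a sum is never deeper than its deepest summand. In ReLU networks, which can subtract, adding a shallower function cannot lower the depth either. The concluding remarks of [9] raise the same issue for polytopes. We study its quantitative form.

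**Question 2.** *Given $d(P)$ and $d(Q)$, how small can $d(P+Q)$ be? How small can it be if $Q$ is a single segment?*

It is now known that the depth can drop. Bakaev et al. [2] refuted a conjecture of Hertrich et al. [7] by showing that the 4-simplex, which has depth 3, is a Minkowski difference of two members of $\Delta(2)$. Brunck et al. [5] then proved that two hidden ReLU layers compute every continuous piecewise linear function. By [7], this gives every polytope $P$ a partner $Q\in\Delta(2)$ with $P+Q\in\Delta(2)$. These statements allow $Q$ to have depth two and any number of summands.

Lower bounds on depth have come from complete subgraphs [9, 10] and from comparisons with simplices [3, 4]. Whether 3-polytopes have bounded depth is left open in [10]. Unboundedness is proved in [1] for the weaker model in which each convex hull adds one point.

We answer Question 2, and find that one segment $I$ is enough for an arbitrarily large drop.

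- For every $m\ge3$, some $P\subset\mathbb R^7$ has $d(P)=m$ and $d(P+I)=2$ (Theorem 10). The value 2 is optimal. The polytope has $2^{O(m)}$ vertices, which is optimal up to the constant in the exponent.
- An arbitrarily small translation of one facet can raise the depth of a 7-polytope from 2 to more than $m$ while preserving its normal fan (Corollary 11).
- With the dimension unrestricted, we determine all triples $(d(P),d(Q),d(P+Q))$ (Theorem 12).
- For every $m$, some $P\subset\mathbb R^3$ has $d(P)>m$ and $d(P+I)\le3$ (Theorem 14). No smaller dimension allows this.

Our lower bounds follow selected vertices down through a network, as does the clique bound [9, Theorem 14], which is due to Santos. The property that we follow must be different, since it has to disappear when a segment is added.

## 2 Basic properties

We write $h_P(u)=\max_{x\in P}\langle u,x\rangle$ and $a^+=\max\{a,0\}$. The following facts are proved in [9, 10].

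**Proposition 3.**

*(a) $d(P+Q)\le\max\{d(P),d(Q)\}=d(P\times Q)$ and $d(\mathrm{conv}\{P,Q\})\le\max\{d(P),d(Q)\}+1$.*

*(b) A polytope with $N$ vertices has depth at most $\lceil\log_2N\rceil$, with equality for simplices.*

*(c) Polygons have depth at most 2.*

The *slack* of $y\in Q$ in direction $u$ is $\mathrm{sl}_Q(y,u)=h_Q(u)-\langle u,y\rangle\ge0$. It behaves well under both operations.

**Lemma 4.** *Let $y$ be a vertex of $Q$.*

*(a) If $Q=\sum_jQ_j$, then $y=\sum_jy^j$ for vertices $y^j$ of $Q_j$, and $\mathrm{sl}_Q(y,u)=\sum_j\mathrm{sl}_{Q_j}(y^j,u)$ for all $u$.*

*(b) If $Q=\mathrm{conv}\{Q_1,Q_2\}$, then $y$ is a vertex of some $Q_i$, and $\mathrm{sl}_{Q_i}(y,u)\le\mathrm{sl}_Q(y,u)$ for all $u$.*

*Proof.* For (a), a direction that exposes $y$ exposes a vertex of each summand, and $h_Q=\sum_jh_{Q_j}$. For (b), the vertices of $Q$ lie in $Q_1\cup Q_2$, and $Q_i\subset Q$. □

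The next observation is classical.

**Lemma 5.** *If $Q$ and $P+Q$ belong to $\Delta(1)$, then so does $P$.*

*Proof.* The function $h_P=h_{P+Q}-h_Q$ is a linear function plus $\sum_ic_i|\langle u,g_i\rangle|$, with nonzero, pairwise nonparallel $g_i$. Convexity at a generic point of $g_i^\perp$ forces $c_i\ge0$. □

We now give two constructions of polytopes that become shallow when a segment is added. The first puts a flat floor under a zonotope. Let $t$ be a linear function on $\mathbb R^n$, let $t(v)=1$, and put $\pi x=x-t(x)v$. Take vectors $g_1,\dots,g_k$ with $t(g_i)\ge1$, and write $Z=\sum_i[0,g_i]$ and $g_S=\sum_{i\in S}g_i$. Fix $\varepsilon=1/8$. For $0\le\delta\le\varepsilon$, define

$$P_\delta=\mathrm{conv}\Big(\{g_S:S\ne\emptyset\}\cup\big(\pi Z+[\delta v,\varepsilon v]\big)\Big).\tag{1}$$

**Proposition 6.** *We have $P_\delta+[-\delta v,0]=P_0$ and $P_\delta=P_0\cap\{t\ge\delta\}$. Moreover, $P_0=\mathrm{conv}\{Z,\pi Z+[0,\varepsilon v]\}$, so $d(P_0)\le2$. If $\varepsilon v\in Z$, then also $P_0=\sum_i\mathrm{conv}\{0,g_i,\pi g_i\}$.*

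*Proof.* The polytope $P_\delta$ is the hull of the points $\pi g_S+\delta v$ and $\pi g_S+\varepsilon v$ for all $S$, together with $g_S=\pi g_S+t(g_S)v$ for $S\neq\emptyset$. In the last case $t(g_S)>\varepsilon$. Comparing the points with the same $S$ gives

$$h_{P_\delta}(u)=\begin{cases}\max\{h_Z(u),\varepsilon\langle u,v\rangle\}&\text{if }\langle u,v\rangle\ge0,\\ h_{\pi Z}(u)+\delta\langle u,v\rangle&\text{if }\langle u,v\rangle\le0.\end{cases}\tag{2}$$

This proves $P_\delta+[-\delta v,0]=P_0$. Clearly $P_\delta\subset P_0\cap\{t\ge\delta\}$. Conversely, let $x\in P_\delta$, $r\ge0$ and $t(x-rv)\ge\delta$. Then $x-rv$ lies between $x$ and $\pi x+\delta v$, and hence in $P_\delta$.

The convex hull formula follows from (1), because $g_\emptyset=0\in\pi Z$. If $\varepsilon v\in Z$, then (2) shows that $h_{P_0}$ equals $\sum_i\langle u,g_i\rangle^+$ on one half-space and $\sum_i\langle u,\pi g_i\rangle^+$ on the other. On both it equals $\sum_i\max\{0,\langle u,g_i\rangle,\langle u,\pi g_i\rangle\}$. □

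The same comparison of points shows that

$$u\text{ exposes the same face of }P_\delta\text{ and of }Z\quad\text{whenever}\quad h_Z(u)>\varepsilon\langle u,v\rangle>0.\tag{3}$$

The second construction joins one side of a shallow polytope to the opposite side of another. Write directions in $\mathbb R^3$ as $(\theta,s,w)$, and let $\Omega=(-1,1)^2$.

**Proposition 7.** *Let $R^+,R^-\subset\mathbb R^3$ be polytopes of depth at most 2 that contain the origin. Suppose that their support functions agree near every point $(\theta,0,1)$. Then there are a polytope $P$ and a segment $I$ such that $d(P+I)\le3$ and*

$$h_P(\theta,s,1)=h_{R^\sigma}(\theta,s,1)\qquad\text{for }(\theta,s)\in\Omega,\ \sigma\in\{+,-\},\ \sigma s\ge0.$$

*Proof.* Let $M$ be an upper bound for $h_{R^\pm}(\theta,0,1)$ on $|\theta|\le1$. Define polytopes $G^\pm$ by

$$h_{G^\sigma}(\theta,s,w)=h_{R^\sigma}(\theta,s,w)+\big(h_{R^{-\sigma}}(\theta,0,w)-Mw\big)^+.$$

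The last term is the support function of a planar polytope, so $d(G^\sigma)\le2$. This term vanishes on $\Omega\times\{1\}$.

For $w>0$ the last term does not depend on $\sigma$, so $h_{G^+}=h_{G^-}$ near every point $(\theta,0,w)$ with $w>0$. For $s=0$ and $w\le0$, both functions equal $h_{R^+}+h_{R^-}-Mw$, because $h_{R^\pm}\ge0$. Thus they agree on the plane $s=0$.

Let $H>0$ be a common Lipschitz constant. Then $|h_{G^+}-h_{G^-}|\le2H|s|$, so the convex function

$$g=\max\{h_{G^+}+Hs,\ h_{G^-}-Hs\}$$

equals $h_{G^\sigma}+H|s|$ where $\sigma s\ge0$. Set

$$h=g-H|s|+H(|s|-w)^+.$$

Near a point with $s\ne0$ or $w>0$, this is the convex function $h_{G^\sigma}+H(|s|-w)^+$ for some $\sigma$. For $w<0$ it is the convex function $g-Hw$. Hence $h$ is convex on every line that misses the line $s=w=0$, and by continuity it is convex everywhere.

Since $h$ is piecewise linear and positively homogeneous, $h=h_P$ for a polytope $P$. Let $I$ be the segment with $h_I=H|s|$. Then $P+I$ is the sum of a triangle and the convex hull of translates of $G^+$ and $G^-$. Its depth is at most 3. □

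## 3 Main results

We first show that a shallow polytope sharing certain faces with a zonotope must contain a further point of that zonotope. This resembles the use of limit vectors in circuit lower bounds [6].

Graphs below have no isolated nodes. The *density* $\rho(\Gamma)$ is the number of edges divided by the number of nodes. Call two edges *linked* if they are equivalent under the relation generated by lying on a common 4-cycle. The next lemma is a variant of the usual count of edges in graphs without 4-cycles.

**Lemma 8.** *Let $\Gamma$ have at most $k$ nodes and density greater than $\sqrt k$. Then it has a subgraph of density at least $\rho(\Gamma)-\sqrt k$ whose edges are all linked in $\Gamma$.*

*Proof.* Let $V$ be the node set. At each $a\in V$, choose a class with the most edges at $a$, and mark the other edges at $a$. Let $r_a$ be their number. Each of them is unlinked to at least $r_a$ edges at $a$. So there are at least $r_a^2$ ordered pairs $(b,c)$ for which $ab$ and $ac$ are unlinked edges.

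A pair $(b,c)$ arises from at most one $a$, since two choices would give a 4-cycle. Therefore $\sum_ar_a^2\le|V|^2$, and the Cauchy–Schwarz inequality gives $\sum_ar_a\le|V|\sqrt k$. Delete all marked edges. Any two remaining edges with a common node are linked, so a densest connected component has the required properties. □

**Theorem 9.** *Let $g_1,\dots,g_k\in\mathbb R^n$, where $k\ge4$ and any four of the vectors are linearly independent. Suppose that $g_a+[0,g_b]+[0,g_c]$ is a face of the polytope $P$ for all distinct $a,b,c$. If $0\notin P$, then $d(P)>\frac12\log_2k-2$.*

*Proof.* Let $U_{ab}$ be the normal cone of $P$ at its vertex $g_a+g_b$. The intersection $U_{ab}\cap U_{ac}$ contains the normal cone of the given parallelogram, which spans $\{g_b,g_c\}^\perp$.

Let $\Gamma$ be a graph with nodes in $\{1,\dots,k\}$ and minimum degree at least 2. A *placement* of $\Gamma$ in a polytope $Q$ assigns to each edge $ab$ a vertex $y_{ab}$ of $Q$ with zero slack in all directions of $U_{ab}$. These vertices need not be distinct. Every placement satisfies

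$$y_{ab}-y_{ac}\in\mathrm{span}\{g_b,g_c\}.$$

For fixed $a$, the lines $y_{ab}+\mathbb Rg_b$ therefore meet pairwise. Three pairwise meeting lines with independent directions are concurrent, so all these lines have a unique common point $p_a$. Define the *apex* of the edge $ab$ as

$$q_{ab}=p_a+p_b-y_{ab}.$$

Apices are additive in $y$. They do not change when we pass to a subgraph of minimum degree at least 2.

Since $q_{ab}-p_a=p_b-y_{ab}\in\mathbb Rg_a$, we have $q_{ab}-q_{ac}\in\mathbb Rg_a$. Around a 4-cycle, four such differences have independent directions and sum to zero, so they all vanish. Thus linked edges have the same apex in every placement.

Put $\rho_m=2^m(2+\sqrt k)-\sqrt k$, so that $\rho_0=2$ and $\rho_m=2\rho_{m-1}+\sqrt k$. We prove the following by induction on $m$.

*If $\rho(\Gamma)\ge\rho_m$ and a placement of $\Gamma$ in $Q\in\Delta(m)$ has all its apices equal to $q$, then $q\in Q$.*

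For $m=0$, all $y_{ab}$, $p_a$ and $q_{ab}$ equal the only point of $Q$. For $m\ge1$, write $Q=\sum_j\mathrm{conv}\{A_j,B_j\}$ with $A_j,B_j\in\Delta(m-1)$. By Lemma 4(a), the placement is a sum of placements $y^j$ in the summands. Lemma 8 gives a subgraph $\Gamma'$ of density at least $2\rho_{m-1}$ whose edges are linked in $\Gamma$. On these edges $y^j$ has a single apex $q^j$, and $q=\sum_jq^j$.

Fix $j$. One of $A_j,B_j$, say $A_j$, has $y^j_{ab}$ as a vertex for at least half of the edges of $\Gamma'$. These edges form a graph of density at least $\rho_{m-1}\ge2$. Repeatedly deleting nodes of degree at most 1 does not lower its density. What remains is placed in $A_j$ by Lemma 4(b), with all apices equal to $q^j$. By induction $q^j\in A_j$. Summing over $j$ gives $q\in Q$.

Finally, $y_{ab}=g_a+g_b$ places the complete graph in $P$, with $p_a=g_a$ and all apices zero. If $m=d(P)$ satisfied $2^m\le\sqrt k/4$, then $\rho_m\le k/4\le(k-1)/2$, and we would conclude that $0\in P$. □

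The floor in (1) cuts off the origin when $\delta>0$. It remains to choose generators for which the parallelograms survive.

**Theorem 10.** *For every $m\ge3$ there are a polytope $P\subset\mathbb R^7$ with fewer than $2^{12m+27}$ vertices and a segment $I$ such that $d(P)=m$ and $d(P+I)=2$.*

*Proof.* Let $k=2^{2m+4}$, let $t$ be the last coordinate, and let $v$ be the last unit vector. Put

$$g(x)=(1,x,x^2,x^3,x^4,x^5,k^6+1-x^6),\qquad g_i=g(i)\quad(1\le i\le k).$$

Then $t(g_i)\ge1$. The map $u\mapsto\langle u,g(x)\rangle$ is a linear bijection onto the polynomials of degree at most 6, so any seven of the $g_i$ are independent. The coefficient of $x^6$ is $-\langle u,v\rangle$.

Fix $0<\delta<\varepsilon$. For distinct $a,b,c$, choose $u$ with

$$\langle u,g(x)\rangle=(x-b)^2(x-c)^2\big(\tfrac14-(x-a)^2\big).$$

This polynomial is at least $1/4$ at $a$, zero at $b$ and $c$, and negative at all other integers. So $u$ exposes the face $g_a+[0,g_b]+[0,g_c]$ of $Z$. As $\langle u,v\rangle=1$ and $h_Z(u)\geq1/4$, this is also a face of $P_\delta$ by (3). Since $0\notin P_\delta$, Theorem 9 gives

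$$d(P_\delta)>m.\tag{4}$$

To obtain depth exactly $m$, let $P^{(j)}$ and $Z_j$ be defined as $P_\delta$ and $Z$, using only $g_1,\dots,g_j$. The polytope $P^{(1)}$ is planar. For $j\ge2$ we have $P^{(j)}=\mathrm{conv}\{P^{(j-1)},Y\}$, where

$$Y=\mathrm{conv}\{g_j+Z_{j-1},\ \pi(g_j+Z_{j-1})+[\delta v,\varepsilon v]\}\in\Delta(2).$$

Thus $d(P^{(j)})\le\max\{d(P^{(j-1)}),2\}+1$. The first $P=P^{(j)}$ of depth at least $m$ therefore has depth exactly $m$. For $I=[-\delta v,0]$, Proposition 6 and Lemma 5 give $d(P+I)=2$.

The zonotope $Z_j$ has at most $2\sum_{i=0}^6\binom{j-1}{i}\le2k^6$ vertices [11], and the prism $\pi Z_j+[0,\varepsilon v]$ has at most twice as many. So $P+I$, and hence its summand $P$, has at most $6k^6<2^{12m+27}$ vertices. □

Lemma 5 rules out $d(P+I)=1$ for any $P$ of depth $m\geq 2$. By Proposition 3(b), any such $P$ has more than $2^{m-1}$ vertices.

**Corollary 11.** *For every $m$ there is a 7-polytope of depth 2 with the following property. Translating one of its facet hyperplanes inward by any sufficiently small positive distance preserves the normal fan and raises the depth above $m$.*

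*Proof.* We may assume $m\ge3$. Use all $k$ generators from the last proof. Then $P_0$ has depth 2, its facet $\pi Z$ lies in $t=0$, and $P_\delta=P_0\cap\{t\ge\delta\}$ satisfies (4) for $0<\delta<\varepsilon$. By (2), $P_\delta=P_\varepsilon+(\varepsilon-\delta)[-v,0]$, so the normal fan is the same for all $0\le\delta<\varepsilon$. □

We can now list all relations between the depth of a sum and the depths of its summands.

**Theorem 12.** *Let $m_1\ge m_2\ge0$ and $m_3\geq0$ be integers. There are polytopes $P,Q$ in some $\mathbb R^n$ with $(d(P),d(Q),d(P+Q))=(m_1,m_2,m_3)$ if and only if one of the following holds:*

*(a) $m_2=0$ and $m_3=m_1$;*

*(b) $m_2=1$ and $\min\{m_1,2\}\le m_3\le m_1$;*

*(c) $m_2\ge2$ and $1\le m_3\le m_1$.*

*Proof.* Translation preserves depth, and a sum is a point only if both summands are. Together with Proposition 3(a) and Lemma 5, this proves necessity.

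For sufficiency, we first realize $(m,2,1)$ for every $m\ge2$. If $T$ is a triangle, then $T+(-T)$ is a zonotope, which settles $m=2$.

For $m\ge3$, work in $\mathbb R^k$ with $k=2^{2m+4}$ and unit vectors $e_1,\dots,e_k$. Put $t(x)=\sum_ix_i$ and $v=\frac1k\sum_ie_i$, and fix $0<\delta<\varepsilon$. For $1\le j\le k$, let $P^{(j)}$ be the polytope (1) with generators

$$e_1,\ \dots,\ e_{j-1},\ e_j+\dots+e_k.$$

For distinct $a,b,c$, take $u_a=k$, $u_b=u_c=0$, and $u_i=-1$ otherwise. Then $\langle u,v\rangle=3/k$, and (3) shows that $u$ exposes $e_a+[0,e_b]+[0,e_c]$ in $P^{(k)}$. Hence $d(P^{(k)})>m$ by Theorem 9.

The polytope $P^{(1)}$ is a segment. For $j\ge2$, separate the sets $S$ that contain exactly one of the last two generators from the other sets. This gives $P^{(j)}=\mathrm{conv}\{P^{(j-1)},Y\}$, where

$$Y=\mathrm{conv}\{Z',\pi Z'+[\delta v,\varepsilon v]\}\in\Delta(2),\qquad Z'=\sum_{i\le j-2}[0,e_i]+[e_{j-1},e_j+\dots+e_k].$$

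As in Theorem 10, some $P=P^{(j)}$ has depth exactly $m$.

Its generators sum to $kv$, so their zonotope contains $\varepsilon v$. By Proposition 6, $P+[-\delta v,0]=\sum_iT_i$ for possibly degenerate triangles $T_i$. Put $Q=[-\delta v,0]+\sum_i(-T_i)$. Then $P+Q$ is a zonotope and $d(Q)\le2$, with equality by Lemma 5.

Cartesian products show that the realizable triples are closed under coordinatewise maximum. They are also closed under swapping the first two entries. Simplices give $(m,0,m)$, which is case (a), and segments give $(1,1,1)$. These two types give $(2,1,2)$, and Theorem 10 gives $(m,1,2)$ for $m\ge3$.

A triple in (b) with $m_1\ge2$ is the maximum of $(m_1,1,2)$ and $(m_3,0,m_3)$. A triple in (c) is the maximum of $(m_1,2,1)$, $(2,m_2,1)$ and $(m_3,0,m_3)$. □

In dimension three we use a different obstruction. The edge directions of a nonplanar quadrilateral determine it up to scaling and translation, a fact familiar from the theory of indecomposability [8]. We nest such quadrilaterals along a binary tree and put them alternately on the two sides of Proposition 7. Each side alone has depth at most 2, while the two together tie all scales to one another.

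Identify $e\in\mathbb R^3$ with the affine function $e(\theta,s)=\langle e,(\theta,s,1)\rangle$, and the point $(\theta,s)$ with the direction $(\theta,s,1)$. Order binary words from left to right in the binary tree: words beginning with $\nu0$ precede $\nu$, and words beginning with $\nu1$ follow it. Denote this order by $\prec$, the longest common prefix by $\wedge$, and put $\sigma_\nu=(-1)^{|\nu|}$.

Fix $L\ge2$. Given positive numbers $r_1,\dots,r_{L-1}$, set $\varphi_\emptyset=\theta$ and, for $|\nu|=k-1\le L-2$,

$$\varphi_{\nu0}=\varphi_\nu+r_k-\sigma_\nu s,\qquad\varphi_{\nu1}=\varphi_\nu-r_k+2\sigma_\nu s.$$

On the axis $s=0$ we have $\varphi_\nu=\theta-z_\nu$, where $z_{\nu0}=z_\nu-r_k$ and $z_{\nu1}=z_\nu+r_k$. The parallelogram

$$B_\nu=\{|\varphi_\nu|\le2r_k,\ 0\le\sigma_\nu s\le3r_k\}$$

shrinks to $(z_\nu,0)$ as $r_k\to0$. We can therefore fix $r_1,r_2,\dots$ in turn, so small that:

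(i) the $z_\nu$ lie in $(-1,1)$ and increase strictly along $\prec$, and $B_\nu\subset\Omega$;

(ii) on $B_\nu$, each $\varphi_\mu$ with $|\mu|\le|\nu|+1$ and $\mu\notin\{\nu0,\nu,\nu1\}$ is positive if $\mu\prec\nu$ and negative otherwise.

For $|\nu|<L$, put $e_\nu=\gamma_{|\nu|}\varphi_\nu$, where $\gamma_0=1$. The other scales $\gamma_k>0$ will be chosen later, always so that $\|e_{\nu0}\|,\|e_{\nu1}\|\le\|e_\nu\|/4$. For $|\omega|\le L$ and $|\nu|\le L-2$, define

$$x_\omega=\sum_{|\mu|<|\omega|,\ \mu\prec\omega}e_\mu,\qquad T_\nu=\mathrm{conv}\{0,\ e_{\nu0},\ e_{\nu0}+e_\nu,\ e_{\nu0}+e_\nu+e_{\nu1}\}.$$

The consecutive differences of $x_{\nu00},x_{\nu01},x_{\nu10},x_{\nu11}$ are $e_{\nu0},e_\nu,e_{\nu1}$. These three vectors are linearly independent, because they span the functions $\varphi_\nu$, $1$ and $s$.

For $1\le k\le L$ and a sign $\sigma$, start from the zonotope $\sum_{|\mu|<k}[0,e_\mu]$. For every $\nu$ with $|\nu|\le k-2$ and $\sigma_\nu=\sigma$, replace the three segments indexed by $\nu0,\nu,\nu1$ with $T_\nu$. These triples are disjoint. The resulting sum $R_k^\sigma$ of segments and tetrahedra contains the origin and has depth at most 2.

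We have $h_{T_\nu}=e_{\nu0}^++e_\nu^++e_{\nu1}^+$ wherever the positive members of the list $e_{\nu0},e_\nu,e_{\nu1}$ form an initial part of it. By (i), this holds near the axis. Both $h_{R_k^+}$ and $h_{R_k^-}$ therefore equal $\sum_{|\mu|<k}e_\mu^+$ near the axis. Define

$$F_k(\theta,s)=h_{R_k^\sigma}(\theta,s,1)\qquad\text{for }\sigma s\ge0.$$

**Lemma 13.** *Let $|\nu|\le L-2$, and let $\omega$ range over $\nu00,\nu01,\nu10,\nu11$. There are sets $U_\omega\subset\Omega$ of at most four points and a constant $K_\nu>0$, all independent of the $\gamma_j$ with $j\ge|\nu|+2$, such that:*

*(a) $F_{|\omega|}(u)=x_\omega(u)$ for all $u\in U_\omega$;*

*(b) for any four points $y_\omega$ of any polytope $Q\subset\mathbb R^3$, any two numbers $D,D'$ among the six ratios $\|y_\omega-y_{\omega'}\|/\|e_{\omega\wedge\omega'}\|$ satisfy*

$$D\le3D'+K_\nu\sum_\omega\sum_{u\in U_\omega}\mathrm{sl}_Q(y_\omega,u).$$

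*Proof.* By (ii), on $B_\nu$ we have $F_{|\nu|+2}=x_{\nu00}+h_{T_\nu}=\max_\omega x_\omega$. Write $\varphi=\varphi_\nu$, $r=r_{|\nu|+1}$ and $\tau=\sigma_\nu s$. We show that each of the four cyclically consecutive pairs of the $x_\omega$ attains this maximum along a segment in $B_\nu$.

For $0\le\tau\le r/2$ we have $\varphi_{\nu0}\ge\varphi\ge\varphi_{\nu1}$. Where one of these three functions vanishes, $|\varphi|\le r$, the earlier ones are nonnegative and the later ones are nonpositive. This handles three of the pairs. For the fourth,

$$x_{\nu11}-x_{\nu00}=(2\gamma_{|\nu|+1}+\gamma_{|\nu|})\varphi+\gamma_{|\nu|+1}\tau.$$

For each $\tau\in[2r,3r]$ this vanishes at some $\varphi\in[-\tau/2,0]$. There $e_{\nu0}<0$ and $e_\nu\le0$, so $x_{\nu00}=x_{\nu11}$ is the maximum.

Choose two points on each of the four segments. Let $U_\omega$ consist of the points chosen for the two pairs that contain $\omega$. This gives (a).

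The two directions chosen for a pair $\omega,\omega'$ span $(x_\omega-x_{\omega'})^\perp$. Consider the eight corresponding linear forms $\langle u,y_\omega-y_{\omega'}\rangle$ on $(\mathbb R^3)^4$. If they all vanish, each side of the quadrilateral $y$ is a multiple of the corresponding side of $x$. Independence of $e_{\nu0},e_\nu,e_{\nu1}$ makes the four multiples equal, so $y_\omega=\lambda x_\omega+b$ for some $\lambda\in\mathbb R$ and $b\in\mathbb R^3$.

In finite dimension, the distance to this kernel is at most a constant times the sum of the absolute values of the forms. For points of $Q$,

$$|\langle u,y_\omega-y_{\omega'}\rangle|\le\mathrm{sl}_Q(y_\omega,u)+\mathrm{sl}_Q(y_{\omega'},u).$$

For the quadrilateral $(\lambda x_\omega+b)$, all six ratios lie between $|\lambda|/2$ and $3|\lambda|/2$. Comparing $y$ with the nearest such quadrilateral proves (b). □

**Theorem 14.** *For every $m\ge1$ there are a polytope $P\subset\mathbb R^3$ and a segment $I$ with $d(P)>m$ and $d(P+I)\le3$.*

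*Proof.* Take $L=2^m$ and $C=3^{3L}$. Let $A\subset\{0,1\}^L$, and let $y=(y_\ell)_{\ell\in A}$ be a family of vertices of a polytope $Q$. Define

$$E(Q,y)=\sum_{\ell\in A}\ \sum_\omega K_\nu\sum_{u\in U_\omega}\mathrm{sl}_Q(y_\ell,u),\qquad D(\ell,\ell')=\frac{\|y_\ell-y_{\ell'}\|}{\|e_{\ell\wedge\ell'}\|}\quad(\ell\neq\ell').$$

Here $\omega$ runs over the prefixes of $\ell$ of length at least 2, and $\nu$ is $\omega$ without its last two letters.

For $1\le i\le L-|\nu|$, call $A$ *$(\nu,i)$-full* if every extension of $\nu$ by $i$ letters is a prefix of a word in $A$. A *$(\nu,i)$-pair* is a pair of distinct words of $A$ whose longest common prefix extends $\nu$ by fewer than $i$ letters, possibly none. We call this prefix the *meet* of the pair.

Suppose that $A$ is $(\nu,i)$-full with $i\ge2$. We claim that the ratios $D,D'$ of any two $(\nu,i)$-pairs satisfy

$$D\le C\big(D'+E(Q,y)\big).\tag{5}$$

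A *quadruple at $\mu$* consists of four words of $A$ that begin with $\mu00,\mu01,\mu10,\mu11$. For two pairs within one quadruple, Lemma 13(b) gives $D+E\le3(D'+E)$.

By fullness, a $(\nu,i)$-pair with meet $\mu\ne\nu$ lies in a quadruple at the parent of $\mu$. That quadruple contains a pair whose meet is the parent. So at most $i-1$ quadruples lead to a pair with meet $\nu$. Such a pair lies in a quadruple at $\nu$, which contains a pair with meet $\nu0$ and one with meet $\nu1$. Moreover, any pair with meet $\nu0$ and any pair with meet $\nu1$ together form a quadruple. Thus any two $(\nu,i)$-pairs are connected by at most $2(i-1)+3\le3L$ quadruples, and (5) follows.

Next we prove the following by induction on $j\le m$.

*If $Q\in\Delta(j)$ and $A$ is $(\nu,2^j)$-full, then every $(\nu,2^j)$-pair has $D\le(2C)^jE(Q,y)$.*

For $j=0$ we have $D=0$. Let $j\ge1$. Under the decomposition of Lemma 4(a), $E$ is additive and $D$ is subadditive. We may therefore assume that $Q=\mathrm{conv}\{Q_1,Q_2\}$ with $Q_1,Q_2\in\Delta(j-1)$. Partition $A$ into $A_1,A_2$ so that $y_\ell$ is a vertex of $Q_a$ for $\ell\in A_a$.

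If $A_1$ is not $(\nu,2^{j-1})$-full, then some extension $\mu$ of $\nu$ by $2^{j-1}$ letters is a prefix of no word in $A_1$. In that case $A_2$ is $(\mu,2^{j-1})$-full. In either case, induction and Lemma 4(b) give at least one $(\nu,2^j)$-pair with $D'\le(2C)^{j-1}E(Q,y)$. Now (5) completes the induction.

It remains to choose the scales. Fix $\eta>0$ with $16L^22^L\eta<(2C)^{-m}$. Choose $\gamma_1,\gamma_2,\dots$ in turn, so small that also

$$K_\nu\sum_{|\mu|=j}\|e_\mu\|\le\eta\qquad\text{whenever }|\nu|+2\le j<L.$$

This is possible because these $K_\nu$ are fixed before $\gamma_j$ is chosen. Proposition 7, applied to $R_L^\pm$, gives $P$ and $I$ with $d(P+I)\le3$ and $h_P=F_L$ on $\Omega$.

For $\ell\in\{0,1\}^L$, choose $\theta\in(-1,1)$ above the $z_\mu$ with $\mu\prec\ell$ and below the others. Then $F_L=x_\ell$ near $(\theta,0)$, so $x_\ell$ is a vertex of $P$. Take $A=\{0,1\}^L$ and $y_\ell=x_\ell$.

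Passing from $R_j^\sigma$ to $R_{j+1}^\sigma$ either adds the segments $[0,e_\mu]$ with $|\mu|=j$, or replaces $[0,e_\nu]$ with $T_\nu$ for all $|\nu|=j-1$. In both cases $|F_{j+1}-F_j|\le\sum_{|\mu|=j}|e_\mu|$ pointwise. Also, if $\omega$ is a prefix of $\ell$, then $x_\ell-x_\omega$ is a sum of distinct $e_\mu$ with $|\mu|\ge|\omega|$. For $u\in U_\omega$, Lemma 13(a) and $\|u\|<2$ now give

$$\mathrm{sl}_P(x_\ell,u)=F_L(u)-x_\ell(u)\le4\sum_{|\omega|\le|\mu|<L}\|e_\mu\|.$$

So $E(P,y)$ is a sum of at most $4L2^L$ terms, each at most $4L\eta$. Hence $E(P,y)<(2C)^{-m}$.

On the other hand, $A$ is $(\emptyset,2^m)$-full. For $|\mu|=L-1$ we have $x_{\mu1}-x_{\mu0}=e_\mu$, so $D(\mu0,\mu1)=1$. The inductive statement shows that $P\notin\Delta(m)$. □

## 4 Concluding remarks

In network terms, the polytopes in (4) satisfy

$$h_{P_\delta}(u)=h_{P_0}(u)-\delta\,\mathrm{ReLU}(-u_7).$$

Subtracting one neuron, with an arbitrarily small weight, from a two-layer network of sums and pairwise maxima thus leaves a convex function on $\mathbb R^7$ that needs more than $m$ such layers at any width.

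Corollary 11 also limits the methods available for computing depth. A lower bound that depends only on the graph, the face lattice or the normal fan, as the clique bound of [9] does, is at most 2 on these deep polytopes. Intersections admit no analogue of Proposition 3(a) either. Indeed, $P=(P+[0,v])\cap(P+[-v,0])$ for every polytope $P$ and vector $v$, so two translates of a polytope of depth 2 in $\mathbb R^7$ can have an arbitrarily deep intersection.

Theorem 14 attains the least possible dimension, and shows in passing that 3-polytopes have unbounded depth. It is weaker than Theorem 10 in two respects: it bounds $d(P+I)$ only by 3, and its polytope has at least $2^{2^m}$ vertices. We do not know whether $d(P+I)=2$ bounds $d(P)$ in dimension three, or whether $2^{O(m)}$ vertices suffice for a drop from $m$ to a constant in dimensions three to six.

## References

[1] Egor Bakaev, Florestan Brunck, Christoph Hertrich, Daniel Reichman, and Amir Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. *arXiv preprint arXiv:2505.06169*, 2025.

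[2] Egor Bakaev, Florestan Brunck, Christoph Hertrich, Jack Stade, and Amir Yehudayoff. Better neural network expressivity: subdividing the simplex. *arXiv preprint arXiv:2505.14338*, 2025.

[3] Egor Bakaev, Florestan Brunck, and Amir Yehudayoff. Approximation depth of convex polytopes. *arXiv preprint arXiv:2507.07779*, 2025.

[4] Egor Bakaev and Amir Yehudayoff. A simplex-based measure of symmetry. *arXiv preprint arXiv:2607.03815*, 2026.

[5] Florestan Brunck, Christoph Hertrich, Kilian Rueß, Jack Stade, and Amir Yehudayoff. Two ReLU layers is all you need. *arXiv preprint arXiv:2610.28587*, 2026.

[6] Johan Håstad, Stasys Jukna, and Pavel Pudlák. Top-down lower bounds for depth-three circuits. *Computational Complexity*, 5:99–112, 1995.

[7] Christoph Hertrich, Amitabh Basu, Marco Di Summa, and Martin Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics*, 37(2):997–1029, 2023.

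[8] Krzysztof Przesławski and David Yost. Decomposability of polytopes. *Discrete & Computational Geometry*, 39:460–468, 2008.

[9] Juan L. Valerdi. Polytope neural networks. Short version of [10].

[10] Juan L. Valerdi. On minimal depth in neural networks. *arXiv preprint arXiv:2402.15315*, 2024.

[11] Thomas Zaslavsky. *Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes*. Memoirs of the American Mathematical Society 154, 1975.
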